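# When Is Convex Clustering Hierarchical?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering is often used as a hierarchical method: as its parameter grows, clusters are expected to merge and never to split. Hocking, Joulin, Bach and Vert conjectured that this holds for the Euclidean norm with exponentially decaying pair weights. Jiang, Vavasis and Zhai asked for which norms and which families of pair weights it holds.

We answer this question for all norms and all pair weights given by a continuous nonincreasing function of distance. In every dimension $d\ge2$, splits never occur if and only if the pair weights are constant and the norm is a sum of smooth norms on mutually orthogonal subspaces. In particular, the conjecture is false, and the $\ell_\infty$ norm allows splits in three dimensions even with equal pair weights. The proofs study how the method responds to duplicated points. For positive pair weights fixed in advance, we characterize the absence of splits exactly for the $\ell_1$ norm, and in a neighbourhood of equal weights for every smooth norm.

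## 1 Introduction

A user who does not know the number of clusters often wants a dendrogram. Convex clustering, also called sum-of-norms clustering, promises one without greedy merges or local optima [10, 6, 9]. Given points $a_1,\dots,a_n\in\mathbb R^d$, it minimizes

$$\frac12\sum_i|u_i-a_i|^2+\lambda\sum_{i<j}\rho_{ij}\,N(u_i-u_j)$$

and places $i$ and $j$ in the same cluster when $u_i=u_j$. Here $|\cdot|$ is the Euclidean norm. The user selects the norm $N$ and the pair weights $\rho_{ij}$, typically $\rho_{ij}=e^{-\gamma|a_i-a_j|^2}$.

The solutions form a hierarchy only if points that are together at one value of $\lambda$ stay together at all larger values. This also matters computationally, since fast solvers may fuse points permanently once they meet [13]. Yet it has not been known which choices of $N$ and $\rho$ guarantee a hierarchy.

We determine these choices for pair weights that decay continuously with distance. Our approach comes from Ackerman, Ben-David, Brânzei and Loker [1]. They classify clustering methods by viewing duplicated points as one weighted point, making a few points very heavy, and examining the dominant terms. We apply this idea to the whole solution path. Heavy points drive the motion, and very light points probe it without disturbing it.

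This exposes two causes of splits. A kink of the norm can hold two light points together until a heavy point pulls them off it. A smooth norm has no kinks, but the forces among three nearly colliding points can turn arbitrarily fast, and unequal pair weights then allow a light point to be shaken loose.

### 1.1 Related Work

Hocking et al. [6] proved that there are no splits for the $\ell_1$ norm with equal pair weights, and gave a Euclidean example in which specially chosen pair weights cause a split. They conjectured that the Euclidean path has no splits for equal or exponentially decaying pair weights; see also the account in [7].

Chiquet, Gutierrez and Rigaill [4] proved the conjecture for equal pair weights, allowing points to carry multiplicities. Their result concerns $\ell_q$ norms, and Example 1 below shows that it cannot include $q=\infty$ when $d\ge3$. They also treat decreasing pair weights for one-dimensional data. Jiang, Vavasis and Zhai [8] present the Euclidean proof and pose the characterization of norms and unequal weights as an open question. Lemma 2 extends the argument of [4, 8].

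Chi and Lange [2] design solvers that allow for splits. Chi and Steinerberger [3] show that pair weights adapted to a given tree recover that tree. Dunlap and Mourrat [5] study how localized pair weights collapse a connected group to its centroid, an effect we use in Example 2. A quantity similar to the left side of inequality (2) appears in the recovery guarantees of Sun, Toh and Yuan [12].

## 2 Preliminaries

Let $B$ be the unit ball of the norm dual to $N$. The subdifferential of $N$ is
$$\partial N(x)=\{z\in B:\langle z,x\rangle=N(x)\},$$
so $\partial N(0)=B$ and $\partial N(tx)=\partial N(x)$ for $t>0$. We use the following standard facts [11]. The map $\partial N$ has a closed graph. It is *monotone*: $\langle z-z',x-x'\rangle\ge0$ for $z\in\partial N(x)$ and $z'\in\partial N(x')$. The norm is differentiable almost everywhere. It is called *smooth* if it is differentiable at every $x\ne0$, and then $\nabla N$ is continuous away from $0$.

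To distinguish them from pair weights, we call the weights of points *masses*. A *system* consists of points $a_i$, masses $m_i>0$ and symmetric pair weights $\rho_{ij}\ge0$. Its *solution* $u(\lambda)$ is the unique minimizer of

$$\frac12\sum_i m_i|u_i-a_i|^2+\lambda\sum_{i<j}m_im_j\rho_{ij}\,N(u_i-u_j).$$

We call $u_i(\lambda)$ the *position* of point $i$. A configuration $u$ is the solution exactly when it has a *certificate*, meaning vectors $z_{ij}$ with

$$a_i=u_i+\lambda\sum_{j\ne i}m_j\rho_{ij}z_{ij},\qquad z_{ij}=-z_{ji}\in\partial N(u_i-u_j).\tag{1}$$

We also allow some masses to be zero, and then define the solution by (1). It still exists and is unique. The equations of the points with positive mass do not involve the others, and the equation of a massless point $i$ says that $u_i$ minimizes $\frac12|x-a_i|^2+\lambda\sum_jm_j\rho_{ij}N(x-u_j)$.

**Lemma 1.** *The solution is continuous in $(a,m,\rho,\lambda)$, including where masses vanish. If all masses lie in $[1/K,K]$ and all pair weights are at most $K$, then $|u_i(\mu)-u_i(\lambda)|\le C|\mu-\lambda|$, where $C$ depends only on $N$, $n$ and $K$.*

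*Proof.* Along a convergent sequence of parameters, solutions and certificates are bounded. Every limit point satisfies (1), so uniqueness gives continuity.

Let $z,z'$ be certificates at $\lambda,\mu$, and let $y=u(\mu)-u(\lambda)$. By (1) and monotonicity,
$$\sum_im_i|y_i|^2=\sum_{i<j}m_im_j\rho_{ij}\langle\lambda z_{ij}-\mu z'_{ij},y_i-y_j\rangle\le(\lambda-\mu)\sum_{i<j}m_im_j\rho_{ij}\langle z_{ij},y_i-y_j\rangle .$$
The bound follows because $B$ is bounded. ∎

To *contract* a set $S$ of points is to replace it by one point at its center of mass. The new point has the total mass of $S$, and its pair weight with $j\notin S$ is the mass-weighted average of $\rho_{ij}$ over $i\in S$. On configurations constant on $S$, the two objectives differ by a constant. Hence a solution that is constant on $S$ also solves the contracted system.

## 3 Basic Categories

We now define the properties to be studied and state the classification.

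**Definition 1 (Split).** A system *splits* if there are $i,j$ and $0<\lambda<\mu$ with $u_i(\lambda)=u_j(\lambda)$ and $u_i(\mu)\ne u_j(\mu)$.

### 3.1 Pair Weights That Depend on Distance

A *kernel* is a continuous nonincreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)>0$.

**Definition 2 (Agglomerative (Kernel)).** The pair $(N,f)$ is *agglomerative* if no system with unit masses and $\rho_{ij}=f(|a_i-a_j|)$ splits. Points may be repeated.

A point of integer mass behaves like that many duplicates: copy its position and certificate, and set $z_{ij}=0$ between copies. Multiplying all masses by a constant only rescales $\lambda$. Thus an agglomerative pair has no splits for any positive rational masses.

**Definition 3 (Block-Smooth).** A norm is *block-smooth* if $N(x)=\sum_sN_s(x_s)$, where the $x_s$ are the components of $x$ in an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_r$ and each $N_s$ is a smooth norm on $E_s$.

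**Theorem 3.1.** *Let $d\ge2$. A pair $(N,f)$ is agglomerative if and only if $f$ is constant and $N$ is block-smooth. For every other pair, there is a split on data with at most four distinct points.*

| Norm | Constant kernel | Any other kernel |
|---|---|---|
| Smooth, such as $\ell_q$ with $1<q<\infty$ | Agglomerative | Splits occur |
| Other block-smooth, such as $\ell_1$ | Agglomerative | Splits occur |
| Not block-smooth, such as $\ell_\infty$ with $d\ge3$ | Splits occur | Splits occur |

*Table 1: Classification of convex clustering methods for $d\ge2$.*

A polyhedral norm is smooth only in dimension one. So the only polyhedral norms that guarantee a hierarchy are weighted $\ell_1$ norms in an orthonormal basis. The following two failures can be checked by hand.

**Example 1.** Let $N$ be the $\ell_\infty$ norm on $\mathbb R^3$, and let $f=1$.

| $i$ | Copies | $a_i$ | $u_i(1)$ | $u_i(2)$ |
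|---|---|---|---|---|
| 1 | 1 | $(55,30,25)$ | $(40,30,25)$ | $(30,25,25)$ |
| 2 | 1 | $(52,33,25)$ | $(40,30,25)$ | $(29,26,25)$ |
| 3 | 3 | $(-1,-11,37)$ | $(0,-10,25)$ | $(-1,-7,13)$ |
| 4 | 12 | $(-2,0,-3)$ | $(0,0,0)$ | $(2,0,3)$ |

In the standard basis, both certificates have $z_{14}=z_{24}=e_1$ and $z_{34}=e_3$. At $\lambda=1$ take $z_{12}=0$, $z_{13}=e_1$ and $z_{23}=e_2$. At $\lambda=2$ take $z_{12}=(e_1-e_2)/2$ and $z_{13}=z_{23}=e_2$. Points 1 and 2 split.

**Example 2.** Let $N$ be Euclidean and $f(r)=e^{-100r^2}$. Let $a_0,\dots,a_6$ form a regular heptagon on the unit circle with $a_0=(1,0)$, and let $a_7=(0.05,0)$. By symmetry, $u_0$ and $u_7$ always lie on the horizontal axis.

Take $\lambda=e^{83}$. The squared distances from $a_7$ to the vertices exceed $0.9$, so $|u_7-a_7|\le7e^{-7}<0.007$. Since $\sum u_i=\sum a_i$, the mean of $u_0,\dots,u_6$ is within $0.001$ of the origin. The squared side length is below $0.76$, and the objective is below $4$ at $u=0$. Hence the polygon $u_0\cdots u_6$ has perimeter below $4e^{-7}<0.004$, and $|u_0|<0.005$.

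Thus $u_0$ starts to the right of $u_7$ and is now to its left. By continuity they met and then split. Rescaling the data gives the same conclusion for every Gaussian kernel.

### 3.2 Pair Weights Fixed in Advance

**Definition 4 (Agglomerative (Matrix)).** An $n\times n$ matrix $\rho$ of pair weights is *agglomerative for $N$* if no choice of $n$ points of unit mass gives a split.

**Theorem 3.2.** *Let $\rho$ be a matrix of pair weights.*

1. *If $\rho$ is agglomerative for some norm, then*
$$\sum_{k\ne i,j}|\rho_{ik}-\rho_{jk}|\le2\rho_{ij}\qquad\text{for all }i\ne j.\tag{2}$$
*For the $\ell_1$ norm, this condition is also sufficient.*

2. *Let $N$ be smooth, $d\ge2$, $n\ge4$, and all $\rho_{ij}>0$. If $\rho$ is agglomerative for $N$, then $\rho_{ij}=c_ic_j$ for some positive $c_1,\dots,c_n$. Conversely, there is $\delta=\delta(N,n)>0$ such that these pair weights are agglomerative whenever all $|c_i-1|\le\delta$.*

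The factors $c_i$ differ from the multiplicative weights of [4, 7], which act as masses and also multiply the quadratic term.

## 4 Agglomerative Methods

We begin with the positive results for smooth and block-smooth norms.

**Lemma 2.** *For every smooth $N$ and every $n$, there is $\delta>0$ such that $\rho_{ij}=c_ic_j$ is agglomerative whenever all $|c_i-1|\le\delta$.*

*Proof.* Take $\delta\le1/2$. Let $S$ be a cluster at $\lambda$, with position $U$, and let $z$ be a certificate. By smoothness, $F=\sum_{j\notin S}c_jz_{ij}$ is the same for all $i\in S$. Thus
$$a_i=U+\lambda c_iF+\lambda\sum_{j\in S\setminus\{i\}}c_ic_jz_{ij}\qquad(i\in S).$$
Averaging over $S$ gives $\bar a=U+\lambda\bar cF$.

Contract $S$ and solve at $\mu>\lambda$. Let $U'$ be the position of $S$, let $z'$ be a certificate, and put $F'=\sum_{j\notin S}c_jz'_{Sj}$. Then $\bar a=U'+\mu\bar cF'$, so
$$W:=\mu F'-\lambda F=(U-U')/\bar c .$$
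By Lemma 1, $|W|\le C(\mu-\lambda)$, where $C$ depends only on $N$ and $n$.

Give each $i\in S$ the position $U'$ and the vectors $z'_{ij}=z'_{Sj}$ for $j\notin S$. For distinct $i,j\in S$, define
$$\mu z'_{ij}=\lambda z_{ij}-\frac{c_i-c_j}{|S|c_ic_j}\,W .$$
For small $\delta$ the last term lies in $(\mu-\lambda)B$, so $z'_{ij}\in B=\partial N(0)$. Moreover,
$$\mu\sum_{j\in S\setminus\{i\}}c_ic_jz'_{ij}=a_i-U-\lambda c_iF-(c_i-\bar c)W=a_i-U'-\mu c_iF'.$$
This is (1) for $i\in S$. The equations outside $S$ are those of the contracted system. Hence $S$ is still together at $\mu$. ∎

**Corollary 1.** *If $N$ is block-smooth and $f$ is constant, then $(N,f)$ is agglomerative.*

*Proof.* We may assume $f=1$. The objective separates over the subspaces $E_s$. Apply Lemma 2 in each of them with all $c_i=1$. ∎

## 5 Norms with Kinks

We show that a kink is compatible with a hierarchy only if the norm decomposes along it. Fix $v\ne0$. Let $G=\partial N(v)$, let $E$ be the span of $G-G$, and let $\pi$ be the orthogonal projection onto $E$.

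**Lemma 3.** *Let $(N,f)$ be agglomerative and $f(|v|)>0$. If $N$ is differentiable at $P$ and $Q$, and $P-Q=v$, then the vector*
$$\Gamma=f(|P|)\nabla N(P)-f(|Q|)\nabla N(Q)$$
*satisfies $\pi\Gamma=0$.*

*Proof.* Fix $g,\tilde g\in G$ and a positive integer $M$. For rational $\lambda>0$, take masses $(\lambda,\lambda,1,M)$, positions $u=(P,P,Q,0)$, and
$$z_{12}=0,\quad z_{13}=g,\quad z_{23}=\tilde g,\quad z_{14}=z_{24}=\nabla N(P),\quad z_{34}=\nabla N(Q).$$
With $\rho_{ij}=f(|a_i-a_j|)$, the right side of (1) is a bounded continuous function of $a$. By Brouwer's theorem, there are points $a$ for which (1) holds. Their solution at $\lambda$ is $u$.

Let $u'$ be their solution at $2\lambda$, with certificate $z'$. Since there are no splits, $u'_1=u'_2$. By (1),
$$\frac{u'_i-u_i}{\lambda}=\sum_{j\ne i}m_j\rho_{ij}(z_{ij}-2z'_{ij}).$$

Let $\lambda\to0$ along a sequence on which $z'$ converges to some $z''$. Both $a$ and $u'$ tend to $u$, so $z''_{ij}\in\partial N(u_i-u_j)$. The quotients above therefore have limits
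$$\begin{aligned}
y_1&=f(|v|)(g-2z''_{13})-Mf(|P|)\nabla N(P),\\
y_2&=f(|v|)(\tilde g-2z''_{23})-Mf(|P|)\nabla N(P),\\
y_3&=-Mf(|Q|)\nabla N(Q).
\end{aligned}$$
From $y_1=y_2$ we get $z''_{13}-z''_{23}=(g-\tilde g)/2$.

Monotonicity gives $\langle z'_{i3}-w,\,(u'_i-u'_3)-v\rangle\ge0$ for $i=1,2$ and all $w\in G$. Divide by $\lambda$ and pass to the limit. We find that both $z''_{13}$ and $z''_{23}$ maximize $\langle\cdot,y_1-y_3\rangle$ over $G$. Thus $\langle g-\tilde g,y_1-y_3\rangle=0$, that is,
$$M\langle g-\tilde g,\Gamma\rangle=f(|v|)\langle g-\tilde g,\,g-2z''_{13}\rangle .$$
The right side is bounded independently of $M$. Since $M$ is arbitrary, $\langle g-\tilde g,\Gamma\rangle=0$. ∎

**Lemma 4.** *If $(N,f)$ is agglomerative and $N$ is not differentiable at $v$, then $f$ is constant, $E$ is a nonzero proper subspace, and $N(x+y)=N(x)+N(y)$ for all $x\in E$ and $y\in E^\perp$.*

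*Proof.* Since $G$ is not a single point, $E\ne\{0\}$. Since $\langle\cdot,v\rangle$ is constant on $G$, we have $v\in E^\perp$.

Fix $T>0$, and let $N$ be differentiable at $Q$ and $Q+Tv$. This holds for almost every $Q$. Apply Lemma 3 to $sQ$ and $s(Q+Tv)$, with $sTv$ in place of $v$, and let $s\to0$. As $f(0)>0$, we obtain
$$\pi\nabla N(Q+Tv)=\pi\nabla N(Q).\tag{3}$$
So the Lipschitz function $Q\mapsto N(Q+Tv)-TN(v)-N(Q)$ is invariant under translations by $E$. As $T\to\infty$, it converges to $h-N$, where $h(Q)=\max_{g\in G}\langle g,Q\rangle$ is the directional derivative of $N$ at $v$. Hence $h-N$ is also invariant.

For $x\in E$ and $y\in E^\perp$ we have $h(x+y)=h(x)+h(y)$, because $\langle\cdot,y\rangle$ is constant on $G$. Invariance gives $N(x+y)=h(x)+N(y)$. Setting $y=0$ shows that $h(x)=N(x)$, which proves the decomposition.

The decomposition implies $\langle\nabla N(Q),\pi Q\rangle=N(\pi Q)$, so $\pi\nabla N(Q)\ne0$ for almost every $Q$. If $f(T|v|)>0$, then Lemma 3 and (3) give $f(|Q+Tv|)=f(|Q|)$ for almost every $Q$. By continuity, $f(T|v|)=f(0)$. Thus $f$ takes no values other than $0$ and $f(0)$. Being continuous, it is constant. ∎

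**Corollary 2.** *If $(N,f)$ is agglomerative, then $N$ is block-smooth.*

*Proof.* Use induction on the dimension. If $N$ is not smooth, Lemma 4 separates the objective over $E$ and $E^\perp$. For data in either subspace, the solution stays in that subspace. Both restrictions of $N$ are therefore agglomerative, and hence block-smooth. ∎

## 6 Smooth Norms

Throughout this section, $N$ is smooth and $d\ge2$. Rescaling $N$ only rescales $\lambda$, so we assume that $N(x)\ge|x|$ for all $x$, with equality at a vector $v$ with $|v|=1$. Then $\nabla N(v)=v$. Also $\langle\nabla N(x),x/|x|\rangle\ge1$ for $x\neq 0$, which gives
$$\Big|\frac{x}{|x|}-v\Big|^2\le2\,|\nabla N(x)-v|.\tag{4}$$

### 6.1 Three Points Near a Collision

Consider a system of three points whose masses and pair weights lie in $[1/K,K]$. Suppose that its positions are distinct at $\lambda=1$ and at $\lambda=1+\tau$, where $0\le\tau\le1$. The certificates $z$ and $z'$ at these values are unique. Write $\Delta_{ij}=z'_{ij}-z_{ij}$. The equations (1) of points 2 and 1, together with Lemma 1, give
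$$m_1\rho_{12}\Delta_{21}-m_3\rho_{23}\Delta_{32}=O(\tau),\qquad m_2\rho_{12}\Delta_{21}+m_3\rho_{13}\Delta_{31}=O(\tau),\tag{5}$$
with constants depending only on $N$ and $K$.

Define the *closing speeds* of the system by
$$A=(m_1+m_2)\rho_{12}-m_3(\rho_{23}-\rho_{13}),\qquad D=(m_2+m_3)\rho_{23}-m_1(\rho_{12}-\rho_{13}).\tag{6}$$
They are the rates at which the two gaps shrink when the points lie in the order $1,2,3$ along $v$. The next lemma shows that certificates, unlike positions, obey no uniform Lipschitz bound.

**Lemma 5.** *Fix $K,L,A>0$ and $D\in\mathbb R$. For every sufficiently small $\eta>0$, there are distinct $u_1,u_2,u_3$ with $|u_i|\le\eta$ and $|\nabla N(u_i-u_j)-v|\le\eta$ for $i>j$, such that the following holds.*

*Take any system with masses and pair weights in $[1/K,K]$, closing speeds $A,D$, and solution $u$ at $\lambda=1$. Then there are $\tau\in(0,\eta]$ and $x$ with $|x-v|\le\sqrt\eta$ such that the positions at $1+\tau$ are distinct and*
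$$\langle\Delta_{21},x\rangle>L\tau .$$

*Proof.* Let $\eta\le1/4$ and $R=2|D|+1$. Choose a Euclidean unit vector $p$, not parallel to $v$, such that $\nabla N(p)$ and $\nabla N(Ap+Rv)$ are within $\eta^2/4$ of $v$. Set
$$u_1=0,\qquad u_2=\varepsilon Ap,\qquad u_3=u_2+\varepsilon Rv .$$
Here $\varepsilon\le\eta/2$ is small enough that all $|u_i|\le\eta$, and will be restricted once more below. We have $z_{32}=v$, while $z_{31}\ne v$ by (4). Thus $\sigma=|z_{31}-z_{32}|$ lies in $(0,\eta^2/4]$ and does not depend on $\varepsilon$.

Suppose that the conclusion fails for some system. Call $\tau\ge0$ *good* if the positions at $1+\tau$ are distinct and all $|\Delta_{ij}|<\sigma/3$. The good values form a relatively open set containing $0$. Let $\tau^*$ be the first value in $[0,2\varepsilon]$ that is not good, or $2\varepsilon$ if there is none.

Let $0<\tau<\tau^*$ and $i>j$. Let $w$ and $w'$ be the unit directions from position $j$ to position $i$ at $1$ and at $1+\tau$. By (4), both are within $\eta$ of $v$. The definition of $\partial N$ gives $\langle\Delta_{ij},w\rangle\le0\le\langle\Delta_{ij},w'\rangle$. Therefore
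$$|\langle\Delta_{ij},v\rangle|\le\eta|\Delta_{ij}|.\tag{7}$$

If $\Delta_{21}\ne0$, take $x=v+\sqrt\eta\,\Delta_{21}/|\Delta_{21}|$. Our supposition and (7) give $(\sqrt\eta-\eta)|\Delta_{21}|\le L\tau$. By (5) and (7), there is then a constant $C'=C'(N,K,L)$ such that, for all three pairs,
$$|\Delta_{ij}|\le C'\tau/\sqrt\eta,\qquad|\langle\Delta_{ij},v\rangle|\le C'\sqrt\eta\,\tau .$$
We require $2C'\varepsilon/\sqrt\eta\le\sigma/4$, a condition that does not depend on the system. Then all $|\Delta_{ij}|\le\sigma/4$.

Substituting the bound on $\langle\Delta_{ij},v\rangle$ into (1), and using (6), we get
$$\begin{aligned}
\langle u_2(1+\tau)-u_1(1+\tau),v\rangle&=\varepsilon A\langle p,v\rangle-\tau\big(A+O(\sqrt\eta)\big),\\
\langle u_3(1+\tau)-u_2(1+\tau),v\rangle&=\varepsilon R-\tau\big(D+O(\sqrt\eta)\big).
\end{aligned}$$
The constants depend only on $N,K,L$. Take $\eta$ small enough that both error terms have absolute value at most $\min(A/3,1/4)$.

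The first left side is positive, because the corresponding direction is within $\eta$ of $v$. Hence $\tau^*\le3\varepsilon/2$, so $\tau^*$ is not good. The second left side is at least $\varepsilon/2$. By continuity, position 3 differs from the other two at $1+\tau^*$.

At that value, $z'_{31}$ and $z'_{32}$ are within $\sigma/4$ of $z_{31}$ and $z_{32}$ respectively, so they differ from each other. Consequently positions 1 and 2 also differ. Continuity now gives $|\Delta_{ij}|\le\sigma/4$ for all three pairs. Thus $\tau^*$ is good, a contradiction. ∎

### 6.2 Decaying Kernels

We use a massless point to detect this rapid turning. We first check that the absence of splits extends to such a point.

**Lemma 6.** *Let $(N,f)$ be agglomerative. Take three points with positive real masses, pair weights given by $f$, and distinct positions $u_j$ at $\lambda=1$. Add a massless point $a_0$, and let $g_j=f(|a_0-a_j|)$. Suppose that $g_2>0$ and*
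$$a_0=u_2+m_1g_1z_{21}-m_3g_3z_{32}+m_2g_2\xi\tag{8}$$
*for some $\xi$ in the interior of $B$. Then $u_0(\mu)=u_2(\mu)$ for all $\mu>1$.*

*Proof.* Keep the four points fixed, and give them positive rational masses tending to $(0,m_1,m_2,m_3)$. Contract $\{0,2\}$ and solve at $\lambda=1$. By Lemma 1 and smoothness, the solution and certificate tend to $u$ and $z$.

Give points 0 and 2 the position and certificate vectors of the contracted point. Define $z_{02}$ so that the equation (1) of point 0 holds. Then $z_{02}\to\xi$, so eventually $z_{02}\in B$. The equations of points 1 and 3 are unchanged. The equation of point 2 holds because the contracted equation is the mass-weighted average of the equations of points 0 and 2.

Thus points 0 and 2 are together at $1$, and therefore at $\mu$. Pass to the limit using Lemma 1. ∎

**Lemma 7.** *If $N$ is smooth, $d\ge2$ and $(N,f)$ is agglomerative, then $f$ is constant.*

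*Proof.* Suppose not. Choose a value strictly between $\inf f$ and $f(0)$, and let $A$ be the largest argument at which $f$ takes it. Then $A>0$, $f(A)>0$, and $f(r)<f(A)$ for $r>A$. Choose $D>0$ with $f(A+D)>0$, and $m_2>0$ with $m_2f(0)<\min(A,D)$.

**Step 1: The masses.** Regard (6) as a linear system for $(m_1,m_3)$. At
$$(\rho_{12},\rho_{23},\rho_{13})=\rho^*:=\big(f(A),f(D),f(A+D)\big),$$
its diagonal entries are positive and its other entries are nonpositive. Its determinant $\rho_{13}(\rho_{12}+\rho_{23}-\rho_{13})$ is positive. So are its right sides $A-m_2\rho_{12}$ and $D-m_2\rho_{23}$. By Cramer's rule, its solution $(m_1^*,m_3^*)$ is positive.

Fix a small closed cube centered at $\rho^*$, and a number $K$, such that on this cube the solution is continuous and all masses and pair weights lie in $[1/K,K]$.

**Step 2: The three points.** Fix $L$, and take $u$ from Lemma 5. For $\rho$ in the cube, use the masses from Step 1 and define $a$ by (1) at $\lambda=1$. By (6), as $\eta\to0$,
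$$a_2-a_1\to Av,\qquad a_3-a_2\to Dv,$$
uniformly on the cube. So for small $\eta$, the continuous map $\rho\mapsto(f(|a_i-a_j|))_{ij}$ sends the cube into itself. Take a fixed point. The pair weights of this system are given by $f$, and they tend to $\rho^*$ as $\eta\to0$.

Let $\tau$ and $x$ be given by Lemma 5, and put $\xi=(1-\tau)\nabla N(x)$. This vector lies in the interior of $B$ and tends to $v$.

**Step 3: The massless point.** Write $a_0=a_2+y$. Subtracting the equation of point 2 turns (8) into $y=T(y)$, where
$$T(y)=m_1(g_1-\rho_{12})z_{21}-m_3(g_3-\rho_{23})z_{32}+m_2g_2\xi,\qquad g_j=f(|a_2+y-a_j|).$$
Let $\Pi$ be the nearest-point projection onto the slab $0\le\langle y,v\rangle\le D$. The map $\Pi\circ T$ is bounded and continuous, so it has a fixed point $y$.

As $\eta\to0$, every limit point of $y$ has the form $hv$, where $h$ is the point of $[0,D]$ nearest to
$$H(h)=m_1^*\big(f(A+h)-f(A)\big)-m_3^*\big(f(D-h)-f(D)\big)+m_2f(h).$$
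The function $H$ is nonincreasing on $[0,D]$, and $0<H(0)<D$. Hence $h$ is neither $0$ nor $D$, and it equals the unique solution $h^*\in(0,D)$ of $H(h)=h$.

For small $\eta$, the point $y$ is therefore interior to the slab, so $y=T(y)$ and (8) holds. Furthermore, $g_2\to f(h^*)>0$ and
$$\theta:=\frac{g_3}{\rho_{23}}-\frac{g_1}{\rho_{12}}\ \longrightarrow\ \theta^*:=\frac{f(D-h^*)}{f(D)}-\frac{f(A+h^*)}{f(A)}>0 .$$
Neither $K$ nor $\theta^*$ depends on $L$.

**Step 4: The contradiction.** By Lemma 6, points 0 and 2 are together at $1+\tau$. Subtract (8) from the equation of point 0 at that value. By Lemma 1, there is $\xi'\in B$ with
$$m_1g_1\Delta_{21}-m_3g_3\Delta_{32}+m_2g_2(\xi'-\xi)=O(\tau).$$
By (5), this becomes
$$\theta\,m_1\rho_{12}\Delta_{21}=m_2g_2(\xi'-\xi)+O(\tau).$$
Now $\langle\xi'-\xi,x\rangle\le N(x)-(1-\tau)N(x)=\tau N(x)$. Once $\eta$ is small enough that $\theta\ge\theta^*/2$, it follows that $\langle\Delta_{21},x\rangle\le C\tau$, where $C$ depends on neither $L$ nor $\eta$. Taking $L>C$ contradicts Lemma 5. ∎

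*Proof of Theorem 3.1.* The characterization follows from Corollary 1, Corollary 2, Lemma 4 and Lemma 7. The necessity proofs use the absence of splits only for four points with rational masses, which gives the last assertion. ∎

## 7 Fixed Pair Weights

We now prove Theorem 3.2. All points have unit mass.

**Lemma 8.** *If (2) holds, then for every norm and every $\lambda$,*
$$|u_i-u_j|^2\le\langle a_i-a_j,u_i-u_j\rangle .$$
*In particular, duplicates stay together, and on the line $a_i\ge a_j$ implies $u_i\ge u_j$.*

*Proof.* Let $y=u_i-u_j$. By (1),
$$a_i-a_j-y=\lambda\Big(2\rho_{ij}z_{ij}+\sum_{k\ne i,j}\rho_{ik}(z_{ik}-z_{jk})+\sum_{k\ne i,j}(\rho_{ik}-\rho_{jk})z_{jk}\Big).$$
Take inner products with $y$. The first term in the parentheses gives $2\rho_{ij}N(y)$. The second gives a nonnegative number by monotonicity. The third gives at least $-2\rho_{ij}N(y)$ by (2). ∎

*Proof of Theorem 3.2, part 1.* Let $\zeta\in B$ have maximal Euclidean length. Then $\zeta\in\partial N(\zeta)$. Multiplying a one-dimensional solution and its certificate by $\zeta$ gives a solution and certificate for $N$. So it suffices to prove necessity on the line.

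Suppose that the left side of (2) equals $s>2\rho_{ij}$. Set $a_i=1$ and $a_j=0$. For $k\ne i,j$, set $a_k=-R$ if $\rho_{ik}\ge\rho_{jk}$, and $a_k=R$ otherwise. Fix $\lambda>1/(s-2\rho_{ij})$. Displacements are bounded independently of $R$, so for large $R$,
$$u_i-u_j=1-\lambda(s+2\rho_{ij}z_{ij})<0 .$$
The two positions have crossed, and there is a split.

For sufficiency, the $\ell_1$ objective separates by coordinates, so we again work on the line. Let $z$ be a certificate for $u=u(\lambda)$, and let $\mu>\lambda$. Regard $u$ as new data, and let $u'$ be its solution at $\mu-\lambda$, with certificate $z'$.

By Lemma 8, $u_i\ge u_j$ implies $u'_i\ge u'_j$. Hence $z_{ij}$ is also a subgradient at $u'_i-u'_j$. Therefore $(\lambda z+(\mu-\lambda)z')/\mu$ certifies that $u'=u(\mu)$. In particular, equal positions remain equal. ∎

*Proof of Theorem 3.2, part 2.* The converse is Lemma 2. Suppose that $\rho$ is agglomerative, so that (2) holds. Normalize $N$ as in Section 6.

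Fix distinct indices $i,j,k$. Let $S_2=\{i,j\}$, and let $S_1,S_3$ be $\{k\}$ and the set of remaining indices, in either order. Contracting these sets gives a three-point system. By (6), its closing speeds have a positive sum. Exchanging $S_1$ and $S_3$ exchanges the speeds, so we may assume $A>0$. For $t=1,3$, put
$$\alpha_t=\sum_{l\in S_t}\rho_{il},\qquad\beta_t=\sum_{l\in S_t}\rho_{jl},$$
and let
$$\theta=\frac{\alpha_3-\beta_3}{\alpha_3+\beta_3}-\frac{\alpha_1-\beta_1}{\alpha_1+\beta_1}.$$
We claim that $\theta=0$. Otherwise, by exchanging $i$ and $j$, we may assume $\theta>0$.

Fix $L$ and take $u$ from Lemma 5. Define the three contracted data points by (1) at $\lambda=1$, and obtain $\tau$ and $x$ from that lemma. Place all points of $S_1$ and of $S_3$ at their respective contracted data points. With $\xi=\nabla N(x)$, set
$$a_i=u_2+\alpha_1z_{21}-\alpha_3z_{32}+\rho_{ij}\xi,\qquad a_j=u_2+\beta_1z_{21}-\beta_3z_{32}-\rho_{ij}\xi .$$
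Their mean is the contracted data point of $S_2$.

By Lemma 8, the sets $S_1$ and $S_3$ each stay together, so we may contract them. In the resulting four-point system, $z_{ij}=\xi$ completes a certificate showing that $i$ and $j$ are together at $1$. They are thus together at $1+\tau$, where the solution is that of the three-point system.

Compare the difference of the equations of $i$ and $j$ at the two values. For some $\xi'\in B$,
$$(\alpha_1-\beta_1)\Delta_{21}-(\alpha_3-\beta_3)\Delta_{32}+2\rho_{ij}(\xi'-\xi)=O(\tau).$$
By (5), $(\alpha_1+\beta_1)\Delta_{21}=(\alpha_3+\beta_3)\Delta_{32}+O(\tau)$. Hence
$$\theta(\alpha_1+\beta_1)\Delta_{21}=2\rho_{ij}(\xi'-\xi)+O(\tau).$$
Since $\langle\xi'-\xi,x\rangle\le0$, we get $\langle\Delta_{21},x\rangle\le C\tau$, with $C$ depending only on $N$ and $\rho$. Taking $L>C$ contradicts Lemma 5 and proves the claim.

Thus $\alpha_1/\beta_1=\alpha_3/\beta_3$. It follows that
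$$\frac{\rho_{ik}}{\rho_{jk}}=\frac{\sum_{l\ne i,j}\rho_{il}}{\sum_{l\ne i,j}\rho_{jl}},$$
which does not depend on $k$. So $c_i=(\rho_{ij}\rho_{ik}/\rho_{jk})^{1/2}$ does not depend on the choice of distinct $j,k\ne i$, and $c_ic_j=\rho_{ij}$. ∎

## 8 Conclusion

We classified the norms and kernels for which convex clustering always produces a hierarchy. In two or more dimensions, the guarantee holds exactly for constant kernels and block-smooth norms. A user who prefers a decaying kernel must allow for splits, since a solver that fuses points permanently can leave the true solution path.

Some cases remain. For smooth norms, Theorem 3.2 forces positive fixed pair weights to be products, but does not give the exact range of the factors. For fixed pair weights and norms that are neither smooth nor $\ell_1$, we have not characterized the agglomerative matrices. Pair weights truncated to nearest neighbours are not kernels in our sense and need a separate analysis.
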